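# Self-Regularisation of HSIC-Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

HSIC-Lasso was originally built on biased estimates of the Hilbert-Schmidt independence criterion. For post-selection inference, these are exchanged for unbiased ones. We ask what the bias was doing, and find that it regularises. With biased estimates and no penalty at all, HSIC-Lasso satisfies an oracle inequality under arbitrary dependence, as long as the dimension $p$ and the sample size $n$ obey $\log p\ll\sqrt n/\log^2n$. The exponent $1/2$ is sharp: at $\log p\asymp\sqrt n$, noise features act like a latent low-rank component, and we identify the limiting problem. On pure noise, the unpenalised method selects an explicit constant times $n\log(p/n)$ features. With unbiased estimates, the unpenalised problem already breaks down at $p\asymp n^2$, and with blocks of size $B$ at $p\asymp nB$.

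## 1 Introduction

High-dimensional regression usually relies on a penalty to keep noise features from fitting the response. HSIC-Lasso (Yamada et al., 2014) follows this pattern. It regresses the kernel matrix of the response on those of the covariates, with non-negative coefficients and an $L^1$-penalty. Its objective consists of biased estimates of the Hilbert-Schmidt independence criterion (HSIC) of Gretton et al. (2005). To carry out post-selection inference, Freidling et al. (2021) use asymptotically normal, unbiased estimates for the linear term. They allow any estimator for the quadratic term, and use unbiased ones in their experiments.

Consistency of HSIC-Lasso and related methods was studied by Poignard & Yamada (2020) and by Naylor et al. (2025), the latter under growth conditions such as $p^2s\log p=o(n)$ for $s$ active features. Without a penalty, HSIC-Lasso is the quadratic programme by which Cortes et al. (2012) maximise centred kernel alignment. They proved concentration of the alignment for a fixed pair of kernels.

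The closest ideas are due to Slawski & Hein (2013) and Meinshausen (2013). They showed that sign constraints can replace the penalty in a linear model if the Gram matrix satisfies $\beta^TM\beta\ge\nu^2\|\beta\|_1^2$ for $\beta\ge0$. The resulting prediction bound of Slawski & Hein contains the term $\log p/(n\nu^2)$. For HSIC-Lasso, $\nu^2$ can be of order $1/n$, so a bound of this form is vacuous. That the diagonal of a kernel matrix can regularise is also known from kernel interpolation, cf. Liang & Rakhlin (2020).

We consider the following problem: how many features can HSIC-Lasso tolerate without a penalty, and how does the answer depend on the estimator? First, we prove an oracle inequality for nearly $e^{\sqrt n}$ features, which needs neither independence nor a restricted eigenvalue condition. Then we determine the exact limit at the critical dimension, and the number of features selected from pure noise. Finally, we show that removing the bias lowers the tolerable dimension to a polynomial one. We are not aware of earlier work on this question.

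## 2 Background

This section fixes notation for HSIC, its estimators and HSIC-Lasso.

### 2.1 Hilbert-Schmidt Independence Criterion

Let $Z_1,\dots,Z_n$, $n\ge4$, be i.i.d. copies of $Z=(X^{(1)},\dots,X^{(p)},Y)$, with law $\mathbb P$ and empirical measure $\mathbb P_n$. Each variable $j\in\{1,\dots,p,Y\}$ has a deterministic, measurable kernel $k_j$ with separable feature space and $k_j(x,x)\le1$. Let $\phi_j$ be its feature map minus its mean, so that $\|\phi_j\|\le2$, and put $\tilde k_j(z,z')=\langle\phi_j(z),\phi_j(z')\rangle$.

Let $T_j$ be the integral operator with kernel $\tilde k_j$ on $L^2(\mathbb P)$. Its empirical version is $\hat T_j=\Gamma K^{(j)}\Gamma/n$, where $K^{(j)}$ is the kernel matrix and $\Gamma=\mathrm{Id}-\frac1n11^T$. Both are positive semidefinite, with traces $\tau_j,\hat\tau_j\le1$. Unmarked norms and inner products of operators are Hilbert-Schmidt.

If $C_{ij}$ and $\hat C_{ij}$ denote the covariance of $\phi_i$ and $\phi_j$ under $\mathbb P$ and $\mathbb P_n$, then HSIC and its *biased estimator* are
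$$\mathrm{HSIC}(X^{(i)},X^{(j)})=\langle T_i,T_j\rangle=\|C_{ij}\|^2,\qquad \widehat{\mathrm{HSIC}}_{\rm b}=\langle\hat T_i,\hat T_j\rangle=\|\hat C_{ij}\|^2 .$$
The latter is a V-statistic of degree 4 with bounded kernel. The corresponding U-statistic is the *unbiased estimator* of Song et al. (2012). The *block estimator* averages it over $n/B$ disjoint blocks of $B\ge4$ observations. The *incomplete estimator* averages its kernel over $nB$ quadruples drawn with replacement. We call $B$ the *size* of the estimator and set $B=n$ for the biased and the unbiased one.

### 2.2 HSIC-Lasso and its Risk

**Definition 1.** Let $H$ and $M$ estimate $H^0_j=\langle T_j,T_Y\rangle$ and $M^0_{ij}=\langle T_i,T_j\rangle$. For $\lambda\ge0$ and $w\in\mathbb R_+^p$, *HSIC-Lasso* selects $\hat S=\{j:\hat\beta_j>0\}$, where
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p_+}\;-\beta^TH+\tfrac12\beta^TM\beta+\lambda\,\beta^Tw .\tag{1}$$

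We write $T(\beta)=\sum_{j=1}^p\beta_jT_j$ and define $\hat T(\beta)$ likewise. Up to a constant, the first two terms of (1) estimate the *risk*
$$R(\beta)=\tfrac12\|T_Y-T(\beta)\|^2=\tfrac12\|T_Y\|^2-\beta^TH^0+\tfrac12\beta^TM^0\beta .$$
A minimiser of $R$ over $\mathbb R_+^p$ is denoted by $\beta^*$. Throughout,
$$L=\log(np),\qquad \varepsilon=\big(L\log^2n/\sqrt n\big)^{1/4}.$$

## 3 HSIC-Lasso without a Penalty

This section states the results. All proofs are given in the appendix.

### 3.1 Oracle Inequality

If $M$ is the biased estimate, comparing norm and trace yields
$$\beta^TM\beta=\|\hat T(\beta)\|^2\ge\frac1n\Big(\sum_j\hat\tau_j\beta_j\Big)^2 .\tag{2}$$
On the non-negative orthant, the objective therefore contains a hidden squared $L^1$-penalty. It is weak, since it only confines $\beta$ to an $L^1$-ball with radius of order $\sqrt n$. Our first result shows that this suffices.

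**Theorem 2.** *Let $\tau_j\ge\tau_*>0$ for $j=1,\dots,p$ and let $M$ be the biased estimate. There are $c,C>0$, depending only on $\tau_*$, such that if $\varepsilon\le c$, then with probability at least $1-C/n$*
$$\beta^TM\beta\ge(1-C\varepsilon)\,\beta^TM^0\beta\qquad\text{for all }\beta\in\mathbb R_+^p .$$

This holds although $M$ has rank below $n^2$, while $M^0$ may have rank $p$. The assumption on $\tau_j$ concerns only the marginals. For a Gaussian kernel whose bandwidth is the population median distance, it holds with $\tau_*=(1-e^{-1/2})/2$.

The proof uses Maurey's sampling method (Pisier, 1981) on several scales, as in Haviv & Regev (2017). Approximating $T(\beta)$ by this method takes $\|\beta\|_1^2\asymp n$ features, too many for a union bound. However, we only need to approximate a squared norm. An inner product of independent sample means does this, as in high-dimensional mean testing (Chen & Qin, 2010), and positivity of the $T_j$ lowers the cost to about $\|\beta\|_1$ features.

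**Theorem 3.** *Assume the setting of Theorem 2. Let $H$ be any of the four estimators, of size $B$, and suppose that $\rho:=\varepsilon+(L/B)^{1/4}\le c$. There is an event $\mathcal E$ of probability at least $1-C/n$ on which (1) has a solution, and every measurable solution satisfies*
$$\mathrm E\big[R(\hat\beta)1_{\mathcal E}\big]\le\inf_{\beta\in\mathbb R_+^p}\Big\{R(\beta)+\mathrm E[\lambda\,\beta^Tw]+\frac{8\|\beta\|_1^2}{n}\Big\}+C\rho .$$
*Here $\lambda$ and $w$ may depend on the data in any way.*

In particular, let $\lambda=0$, $\rho\to0$ and $\|\beta^*\|_1=o(\sqrt n)$. Then $R(\hat\beta)-R(\beta^*)\to0$ in probability. This difference is at least $\frac12\|T(\hat\beta-\beta^*)\|^2$. Hence $\|\hat\beta-\beta^*\|_2\to0$ if the eigenvalues of $M^0$ are bounded away from zero.

### 3.2 Critical Dimension

To see what happens beyond this range, we add noise features to a fixed model.

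**Definition 4.** In the *noise model*, $(X^{(1)},\dots,X^{(s)},Y)$ has a fixed law and fixed kernels, with $T_1,\dots,T_s,T_Y\ne0$. The other $p-s$ features are independent of this vector. They are i.i.d. copies of a fixed variable $W$ with a fixed kernel. We write
$$\tau=\operatorname{tr}T_W,\qquad\kappa=\|T_W\|_{\rm op},\qquad m=\|T_W\|^2,$$
and assume $m>0$.

**Theorem 5.** *In the noise model, let $H$ and $M$ be biased, $\lambda=0$ and $\log p/\sqrt n\to\omega\in[0,\infty]$. For $\beta\in\mathbb R_+^s$ define*
$$V(\beta)=\min_{A\succeq0}\Big\{\frac12\|T_Y-T(\beta)-A\|^2+\frac\gamma2(\operatorname{tr}A)^2\Big\},\qquad\gamma=\Big(\frac{\tau}{2\kappa\omega}\Big)^2,\tag{3}$$
*where $A$ ranges over trace class operators, and $A=0$ if $\omega=0$. Then the distance from $(\hat\beta_1,\dots,\hat\beta_s)$ to the set of minimisers of $V$ tends to zero in probability.*

Thus the noise features can jointly imitate any positive operator, at a price proportional to its squared trace. To prove this, we build the imitation by exponential tilting and match it with a dual certificate.

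**Corollary 6.** *In the setting of Theorem 5, the following hold.*

1. *If $\omega=0$, then $(\hat\beta_1,\dots,\hat\beta_s)$ approaches the set of population solutions in probability.*
2. *Let $0<\omega<\infty$, let $Y$ be binary and let $T(\beta^*)\notin\{0,T_Y\}$. Then there is $\eta>0$ such that $R(\hat\beta)\ge R(\beta^*)+\eta$ with probability tending to one.*
3. *If $\omega=\infty$ and none of $\phi_1,\dots,\phi_s$ is almost surely a function of $Y$, then $\hat\beta_1,\dots,\hat\beta_s\to0$ in probability.*

The second statement shows that the range of $\log p$ in Theorem 3 is optimal for biased $H$, up to the factor $\log^2n$.

### 3.3 Number of Selected Features

The ordinary Lasso has a solution with at most $n$ features. For HSIC-Lasso, linear algebra only gives the bound $n(n-1)/2$. On pure noise, the true number is much smaller.

**Theorem 7.** *In the noise model with $s=0$, let $H$ and $M$ be biased and $\lambda=0$. Suppose that $p/n\to\infty$ and $\log p=o(n^{1/3})$, and put*
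$$k=\frac{m}{\tau^2}\;n\log\frac pn .$$
*Then $\hat\beta$ is unique with probability tending to one, and $|\hat S|/k\to1$ in probability. Moreover, $\hat S$ differs in $o_P(k)$ elements from the set of the $\lceil k\rceil$ features with the largest $H_j$.*

The constant $m/\tau^2$ is the reciprocal of the effective rank of $T_W$. It depends neither on the response nor on its kernel. For standard normal features and a Gaussian kernel of bandwidth one, $\tau=1-3^{-1/2}$ and $m=5^{-1/2}-2^{-1/2}+1/3$, which gives $k\approx0.41\,n\log(p/n)$.

### 3.4 Unbiased Estimators

Unbiased estimators discard the diagonal of the kernel matrices, and (2) is lost with it.

**Proposition 8.** *In the noise model, let $M$ be the block estimate of size $B$, where $B=n$ is allowed. There is a constant $C$, depending only on $m$, such that for $p-s\ge CnB$ the following hold with probability tending to one.*

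1. *Some $\beta\in\mathbb R_+^p$ has $\beta^TM\beta=0<\beta^TM^0\beta$.*
2. *If $H$ uses the same blocks and $\lambda=0$, then every vector in $\mathbb R^s_+$ equals $(\hat\beta_1,\dots,\hat\beta_s)$ for some solution of (1).*

## 4 Discussion and Outlook

Each entry of the biased estimate $M$ is within $O(1/n)$ of its unbiased counterpart. Yet this difference decides whether the unpenalised problem tolerates nearly $e^{\sqrt n}$ features or fails at order $n^2$.

Only $M$ has to be biased. The framework of Freidling et al. (2021) permits a biased $M$ together with a block or incomplete $H$. By Theorem 3, this combination is protected against too small a penalty once $B\gg L$, whichever tuning rule is used. This statement concerns the risk. We do not establish the validity of selective p-values in these dimensions.

Several questions remain. We do not know whether the factor $\log^2n$ or the term $L/B$ is necessary, and we have not optimised the exponent $1/4$ or the constants. It would also be useful to cover data-dependent bandwidths and to extend Theorem 7 to the critical dimension.

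## A Proofs

### A.1 Intermediary Results

The constants $c,C$ may change from line to line. Let $\zeta$ be a sum of $n$ independent centred vectors in a separable Hilbert space, each of norm at most $U$. Pinelis (1994) and Klein & Rio (2005), respectively, give
$$\Pr(\|\zeta\|\ge t)\le2\exp\Big(-\frac{t^2}{2nU^2}\Big),\tag{4}$$
$$\Pr(\|\zeta\|\ge\mathrm E\|\zeta\|+t)\le\exp\Big(-\frac{t^2}{2\|\operatorname{Cov}\zeta\|_{\rm op}+4U\mathrm E\|\zeta\|+3Ut}\Big).\tag{5}$$

**Lemma 9.** *With probability at least $1-C/n$, for all $i,j$,*
$$\|\hat C_{ij}-C_{ij}\|+\|\mathbb P_n\phi_j\|+|\hat\tau_j-\tau_j|\le C\sqrt{L/n},\qquad|H_j-H_j^0|\le\sqrt{H_j^0\delta}+\delta,$$
*where $\delta=C\big(L/n+\sqrt{L/(nB)}\big)$.*

*Proof.* We have $\hat C_{ij}=\mathbb P_n(\phi_i\otimes\phi_j)-\mathbb P_n\phi_i\otimes\mathbb P_n\phi_j$ and $\hat\tau_j=\mathbb P_n\|\phi_j\|^2-\|\mathbb P_n\phi_j\|^2$. By (4), the three deviations have sub-Gaussian norm at most $C/\sqrt n$. A union bound gives the first claim. For the biased estimator, the second follows from $H_j=\|\hat C_{jY}\|^2$.

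On a block of size $B$, the U- and V-statistics differ by at most $C/B$. Write $h=H_j^0$. The error $D$ of the unbiased estimate on the block is centred and satisfies
$$|D|\le2\sqrt h\,\xi+\xi^2+C/B,$$
where $\xi$ has sub-Gaussian norm at most $C/\sqrt B$. Put $v=h/B+B^{-2}$. Then $\mathrm ED^4\le Cv^2$, and $\mathrm Ee^{2|\theta D|}\le Ce^{C\theta^2v}$ for $|\theta|\le cB$. By Cauchy-Schwarz,
$$\mathrm Ee^{\theta D}\le1+\theta^2\,\mathrm E\big[D^2e^{|\theta D|}\big]\le e^{C\theta^2v}.$$
Chernoff's bound over the $n/B$ blocks gives an error of at most $C(\sqrt{vBL/n}+L/n)$ for all $j$, as required.

Given the data, the incomplete estimator has the unbiased one as its mean. Hoeffding's inequality bounds their difference by $C\sqrt{L/(nB)}$. ∎

**Lemma 10.** *Let $W_1,\dots,W_n$ be i.i.d. copies of $W$ and let $A$ be a symmetric matrix of trace zero. Then $\xi=\sum_{i,i'}A_{ii'}\tilde k_W(W_i,W_{i'})$ is centred, and $\|\xi\|_{L^q}\le Cq\|A\|$ for $q\ge2$.*

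*Proof.* The diagonal part equals $\sum_iA_{ii}(\tilde k_W(W_i,W_i)-\tau)$ and is covered by Hoeffding's inequality. In the remaining part, decoupling (de la Peña & Giné, 1999, Theorem 3.1.1) replaces $W_{i'}$ by an independent copy, at the cost of a constant factor. The kernel is centred in each argument, so symmetrisation inserts independent signs in both indices. Khintchine's inequality, applied twice, and $|\tilde k_W|\le4$ finish the proof. ∎

The next statement follows from the restricted isometry bound in Section 3 of Adamczak et al. (2011).

**Lemma 11.** *Let $x_1,\dots,x_p\in\mathbb R^d$ be independent, with $\langle x_j,u\rangle$ of uniformly bounded sub-exponential norm for unit vectors $u$. Suppose that $\max_j|\|x_j\|^2/d-1|\to0$ in probability. If $r\le\min(p,d)$, $r\to\infty$ and $\sqrt{r/d}\,\log(pd)\to0$, then*
$$\max_{|J|\le r}\big\|(\langle x_i,x_j\rangle/d)_{i,j\in J}-\mathrm{Id}\big\|_{\rm op}\to0\quad\text{in probability.}$$

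### A.2 Proof of Theorem 2

By homogeneity, assume $\beta^TM^0\beta=1$. On the event of Lemma 9, $\hat\tau_j\ge\tau_*/2$ for all $j$. Put $b=2\sqrt n/\tau_*$. If $\|\beta\|_1>b$, the claim follows from (2). So let $\|\beta\|_1\le b$.

Let $\Psi=(\sqrt{\beta_j}\phi_j)_{j\le p}$ have covariance $C_\beta$ under $\mathbb P$ and $\hat C_\beta$ under $\mathbb P_n$. Then $\|C_\beta\|=1$ and $\|\hat C_\beta\|^2=\beta^TM\beta$. With $v_j(z)=\tilde k_j(z,\cdot)\in L^2(\mathbb P)$, define
$$G(z)=\Big\|\sum_j\beta_jv_j(z)\Big\|^2=\langle\Psi(z),C_\beta\Psi(z)\rangle .$$
We have $0\le G\le4b$ and $\mathbb PG=1$. Moreover,
$$\sqrt{\beta^TM\beta}\ge\langle\hat C_\beta,C_\beta\rangle\ge\mathbb P_nG-\|\mathbb P_n\Psi\|^2\ge\mathbb P_nG-CbL/n .$$
It therefore suffices to show that $\mathbb P_nG\ge1-C\varepsilon$, uniformly in $\beta$.

**Step 1: estimating $G$ from few features.** For $f\in L^2(\mathbb P)$,
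$$\langle v_j(z),f\rangle^2=\langle\phi_j(z),\mathbb P(f\phi_j)\rangle^2\le4\|\mathbb P(f\phi_j)\|^2=4\langle f,T_jf\rangle .\tag{6}$$
Let a random index $I$ equal $j$ with probability $\beta_j/b$, and $0$ with the remaining probability, where $v_0=0$. For fixed $z$, the vector $bv_I(z)$ has mean $u=\sum_j\beta_jv_j(z)$. By (6), its covariance satisfies $0\preceq\Sigma\preceq4b\,T(\beta)$. Hence $\|\Sigma\|_{\rm op}\le\|\Sigma\|\le4b$.

Take two independent averages of $r$ copies of $bv_I(z)$. Their inner product has mean $G(z)$ and variance
$$\frac{2\langle u,\Sigma u\rangle}{r}+\frac{\|\Sigma\|^2}{r^2}\le\frac{8bG(z)}r+\frac{16b^2}{r^2}.$$
For $t\in[\varepsilon,4b]$, choose $r=\lceil100b/(\varepsilon^2t)\rceil$. By Chebyshev's inequality, the error exceeds $\varepsilon\max(t,G(z))$ with probability at most $0.09$.

Let $\tilde G(z)$ be the median of $q=2\lceil5\log n\rceil+1$ independent repetitions, using the same indices for every $z$. For each $z$, its error exceeds this bound with probability at most $n^{-3}$. We may assume $\varepsilon\le1/4$. Outside the exceptional event,
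$$G(z)>(1+2\varepsilon)t\ \Longrightarrow\ \tilde G(z)>t\ \Longrightarrow\ G(z)>(1-\varepsilon)t .\tag{7}$$

**Step 2: union bound.** The set $\{\tilde G>t\}$ is determined by $t$ and the $2rq$ sampled indices. It therefore belongs to a deterministic family $\mathcal A_t$ that does not depend on $\beta$, with
$$\log|\mathcal A_t|\le2rq\log(p+1)\le\frac{CbL\log n}{\varepsilon^2t}.$$
For a fixed set $A$, Chernoff's bound gives $\mathbb P_n(A)\ge(1-\varepsilon)\mathbb P(A)-x/(2\varepsilon n)$ with probability at least $1-e^{-x}$.

Let $t$ run through the multiples of $\varepsilon$ in $[\varepsilon,4b]$. There are at most $Cn$ of them. Take $x=\log|\mathcal A_t|+3\log n$. With probability at least $1-C/n$, the bound holds for all these $t$ and all $A\in\mathcal A_t$. Fix such a sample, average over the random indices and use (7). For every $\beta$ under consideration, this yields
$$\mathbb P_n\big(G>(1-\varepsilon)t\big)\ge(1-\varepsilon)\,\mathbb P\big(G>(1+2\varepsilon)t\big)-2n^{-3}-\frac{CbL\log n}{\varepsilon^3tn}.$$

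**Step 3: summation.** We multiply by $\varepsilon$ and sum over $t$. Since $\sum_t\varepsilon/t\le C\log n$,
$$\frac{\mathbb P_nG}{1-\varepsilon}\ge(1-\varepsilon)\Big(\frac1{1+2\varepsilon}-\varepsilon\Big)-\frac{8b}{n^3}-\frac{CbL\log^2n}{\varepsilon^3n}.$$
As $bL\log^2n/n=2\varepsilon^4/\tau_*$, the right-hand side is at least $1-C\varepsilon$. ∎

### A.3 Proof of Theorem 3

Let $\mathcal E$ be the intersection of the events of Lemma 9 and Theorem 2. On $\mathcal E$, the objective is coercive by (2). Lemma 9, Cauchy-Schwarz and $\beta^TH^0\le\|T(\beta)\|$ give
$$|\beta^T(H-H^0)|\le\sqrt{\delta\,\|\beta\|_1\|T(\beta)\|}+\delta\|\beta\|_1\qquad(\beta\ge0).\tag{8}$$
Note that $\sqrt n\,\delta\le C\rho^2$.

Put $a^2=\hat\beta^TM\hat\beta$. Then $\|\hat\beta\|_1\le C\sqrt n\,a$ by (2), and $\|T(\hat\beta)\|\le2a$ by Theorem 2. Thus (8) is at most $C\rho a$ at $\hat\beta$. Comparison with $\beta=0$ shows $a^2/2\le\hat\beta^TH\le Ca$, so $a\le C$. Using Theorem 2 again,
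$$R(\hat\beta)\le\tfrac12\|T_Y\|^2-\hat\beta^TH+\tfrac12\hat\beta^TM\hat\beta+C\rho .$$

Since $R(0)\le1/2$, the infimum in the theorem can be restricted to $\|\beta\|_1\le\sqrt n$ and $\|T(\beta)\|\le2$. For such $\beta$, (8) is at most $C\rho$. Optimality of $\hat\beta$ now gives, on $\mathcal E$,
$$R(\hat\beta)\le R(\beta)+\lambda\beta^Tw+\tfrac12\beta^T(M-M^0)\beta+C\rho .$$
Centring a matrix does not increase its norm, so
$$\mathrm E\,\beta^TM\beta\le\frac1{n^2}\sum_{i,i'}\mathrm E\Big(\sum_j\beta_j\tilde k_j(Z_i,Z_{i'})\Big)^2\le\beta^TM^0\beta+\frac{16\|\beta\|_1^2}{n}.$$
Taking expectations on $\mathcal E$ and using $\beta^TM^0\beta\cdot\Pr(\mathcal E^c)\le C/n$ completes the proof. ∎

### A.4 Proof of Theorem 5

Let $\mathcal K$ be the convex cone generated by $\hat T_{s+1},\dots,\hat T_p$. The first $s$ coefficients of $\hat\beta$ minimise
$$V_n(\beta)=\tfrac12\operatorname{dist}^2\big(\hat T_Y-\hat T(\beta),\mathcal K\big),\qquad\beta\in\mathbb R_+^s .$$
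Since $M$ has non-negative entries, the Karush-Kuhn-Tucker (KKT) conditions give $\hat\beta_j\le H_j/M_{jj}$. These $s$ coefficients thus lie in a fixed compact set with probability tending to one. The functions $\sqrt{2V_n}$ are 1-Lipschitz for $\|\cdot\|_1$, so pointwise convergence is locally uniform. It therefore suffices to prove $V_n(\beta)\to V(\beta)$ in probability for fixed $\beta$.

**Step 1: empirical versions of operators.** Let $\Psi=(\phi_Y,\phi_1,\dots,\phi_s)$. Almost surely it lies in $\mathcal H$, the closure of the range of its covariance. Call an integral operator $F$ *admissible* if its kernel is $\langle\Psi(z),\Theta\Psi(z')\rangle$ for a bounded self-adjoint $\Theta$ on $\mathcal H$. Define $\hat F$ as the centred kernel matrix divided by $n$.

The operators $T_Y,T_1,\dots,T_s$ are admissible. So is $f\otimes f$ for an eigenfunction $f$ of an admissible operator with non-zero eigenvalue, because $f=\langle g,\Psi\rangle$ for some $g\in\mathcal H$. In particular, such an $f$ is bounded and centred. Furthermore, $F\succeq0$ implies $\Theta\succeq0$ and hence $\hat F\succeq0$.

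The empirical covariance of $\Psi$ converges almost surely in Hilbert-Schmidt norm. Consequently,
$$\langle\hat F,\hat F'\rangle\to\langle F,F'\rangle,\qquad\|\hat F\|_{\rm op}\to\|F\|_{\rm op}\ \text{ for }F\succeq0 .$$
The entries of $\hat F$ are $O(1/n)$, so $\langle\hat F,\Gamma/\sqrt n\rangle\to0$. From now on we condition on the observations of $\Psi$.

Put $D=T_Y-T(\beta)$ and first let $0<\omega<\infty$. Let $\theta\ge0$ solve $\theta=\gamma\operatorname{tr}(D-\theta\,\mathrm{Id})_+$. Set $A=(D-\theta\,\mathrm{Id})_+$, which has finite rank, and $\Delta=D-A$. Then
$$\Delta\preceq\theta\,\mathrm{Id},\qquad\langle\Delta,A\rangle=\theta\operatorname{tr}A=\theta^2/\gamma .$$
These are the optimality conditions of (3). Hence $V(\beta)=\frac12\|\Delta\|^2+\theta^2/(2\gamma)$.

**Step 2: upper bound.** We use truncated importance sampling, cf. Chatterjee & Diaconis (2018). Let $f$ be a unit eigenfunction of $A$ with positive eigenvalue, and put $u=\Gamma(f(Z_i))_{i\le n}/\sqrt n$. Then $\|u\|_2\to1$ and $\|u\|_\infty=O(n^{-1/2})$. Let $\psi$ be a unit eigenfunction of $T_W$ for the eigenvalue $\kappa$. It is bounded and centred.

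Fix $\eta\in(0,1)$, let $x^2=2(1-\eta)\log p$ and define
$$\Lambda_j=\prod_{i=1}^n\big(1+xu_i\psi(X_i^{(j)})\big),\qquad j>s .$$
Since $x\|u\|_\infty=O(n^{-1/4})$, this is a probability density for large $n$. Under the tilted law, $\log\Lambda_j$ is a sum of independent terms bounded by $Cx|u_i|$. Its mean is $(1+o(1))x^2/2$. By Hoeffding's inequality, the event $\Lambda_j>p^{1-\eta/2}$ has tilted probability at most $p^{-c}$, where $c$ depends on $\eta$. Consider
$$N=\frac1{p-s}\sum_{j>s}\Lambda_j1\{\Lambda_j\le p^{1-\eta/2}\}\,\hat T_j\in\mathcal K .$$
As $\|\hat T_j\|\le1$, we have $\mathrm E\|N-\mathrm EN\|^2\le p^{1-\eta/2}/(p-s)$. Hence $N=\mathrm E[\Lambda_p\hat T_p]+O_P(p^{-c})$.

The tilted mean of $\tilde k_W(X_i^{(p)},X_{i'}^{(p)})$ equals $\kappa x^2u_iu_{i'}$ for $i\ne i'$, and $\tau+O(n^{-1/4})$ for $i=i'$. Therefore, in Hilbert-Schmidt norm,
$$\frac{n}{\kappa x^2}N=uu^T+\frac{\sqrt\gamma}{1-\eta}\,\frac\Gamma{\sqrt n}+o_P(1).$$
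Summing over the spectral decomposition of $A$, we find an element of $\mathcal K$ of the form
$$\hat A+\frac{\sqrt\gamma\operatorname{tr}A}{1-\eta}\,\frac{\Gamma}{\sqrt n}+o_P(1).$$
Step 1 and $\eta\downarrow0$ give $V_n(\beta)\le V(\beta)+o_P(1)$.

**Step 3: lower bound.** If $\langle G,\hat T_j\rangle\le0$ for all $j>s$, then
$$V_n(\beta)\ge\langle G,\hat D\rangle-\tfrac12\|G\|^2 .\tag{9}$$
We show that $G=\hat\Delta-\mu\Gamma/\sqrt n$ qualifies for every $\mu>2\kappa\omega\theta/\tau=\theta/\sqrt\gamma$.

Let $T'$ be the spectral part of $T_Y$ with eigenvalues at most $\eta$, and put $F=(\Delta-T')_++T'$. The first summand has finite rank because $\Delta-T'\preceq T_Y-T'$. Thus $F$ is admissible, with $F\succeq\Delta$, $F\succeq0$ and $\|F\|_{\rm op}\le\theta+\eta$. If $a_i$ are the columns of $\hat F^{1/2}$, then
$$n\langle\hat\Delta,\hat T_j\rangle\le n\langle\hat F,\hat T_j\rangle=\Big\|\sum_ia_i\otimes\phi_j(Z_i)\Big\|^2 .$$
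The summands are independent, centred and of norm $O(n^{-1/2})$. Their sum has expected norm $O(1)$, and its covariance has operator norm $\kappa\|\hat F\|_{\rm op}$. Apply (5) with $t^2=2\kappa(\theta+2\eta)L$ and take a union bound. With probability tending to one,
$$\max_{j>s}\sqrt n\,\langle\hat\Delta,\hat T_j\rangle\le2\kappa(\theta+2\eta)\omega+o(1).$$
By Lemma 9, $\langle\Gamma,\hat T_j\rangle=\hat\tau_j\to\tau$ uniformly in $j>s$. So $G$ qualifies when $\eta$ is small.

The right-hand side of (9) tends to $\frac12\|\Delta\|^2+\langle\Delta,A\rangle-\mu^2/2$. This approaches $V(\beta)$ as $\mu\downarrow\theta/\sqrt\gamma$.

**Step 4: boundary cases.** For $\omega=0$, the upper bound follows from $0\in\mathcal K$. Step 3 applies with $A=0$, $\theta=\|D\|_{\rm op}$ and any $\mu>0$.

For $\omega=\infty$, write $D=D_+-D_-$, so that $V(\beta)=\frac12\|D_-\|^2$. For the upper bound, keep only $\lfloor e^{\omega'\sqrt n}\rfloor$ noise features, bound (3) by choosing $A=D_+$, and let $\omega'\to\infty$. For the lower bound, use (9) with $G=-\hat F$, where $F$ runs through the finite spectral truncations of $D_-$. ∎

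### A.5 Proof of Corollary 6

The first statement is immediate.

For the second, the noise operators are orthogonal to $T_Y,T_1,\dots,T_s$. Deleting the noise coefficients therefore cannot increase $R$. The minimisers of $V$ form a compact set, since $\|T(\beta)+A\|\ge\beta_j\|T_j\|$. It suffices to show that no $\beta^*$ belongs to this set.

Let $D=T_Y-T(\beta^*)$. Optimality under scaling gives $\langle D,T(\beta^*)\rangle=0$, and hence $\langle D,T_Y\rangle=\|D\|^2>0$. So $D$ has a positive top eigenvalue. Its eigenfunction $f$ lies in the range of the optimal $A$ in (3).

If $\beta^*$ also minimised $V$, scaling would give $\langle D-A,T(\beta^*)\rangle=0$. Then $\langle A,T(\beta^*)\rangle=0$, so $T(\beta^*)f=0$ and $T_Yf=Df$. For binary $Y$, the operator $T_Y$ has rank one and must be a multiple of $f\otimes f$. This yields $\|T(\beta^*)\|^2=\langle T_Y,T(\beta^*)\rangle=0$, a contradiction.

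For the third statement, the minimisers of $V$ are the $\beta$ with $T(\beta)\preceq T_Y$. If $\beta_j>0$, then $\mathbb P(f\phi_j)=0$ for every $f$ orthogonal to the functions of $Y$. Hence $\phi_j$ is a function of $Y$, which was excluded. ∎

### A.6 Proof of Theorem 7

We condition on the responses and put $Q_j=nH_j$. These variables are i.i.d., and $Q_j=\|\sum_i\zeta_i\|^2$ with
$$\zeta_i=n^{-1/2}\big(\phi_Y(Z_i)-\mathbb P_n\phi_Y\big)\otimes\phi_j(Z_i).$$
The $\zeta_i$ are independent, centred and of norm at most $4/\sqrt n$. The covariance of their sum has trace at most one. Its operator norm $v_n^2$ tends almost surely to $\sigma/2$, where $\sigma=2\kappa\|T_Y\|_{\rm op}$.

Let $\zeta_i'$ be independent centred Gaussian vectors with the same covariances, and set $\pi(t)=\Pr(\|\sum_i\zeta_i'\|^2>t)$.

**Lemma 12.** *If $t,n\to\infty$, then $\log\pi(t)\sim-t/\sigma$, and $\pi(t+u)/\pi(t)\to e^{-u/\sigma}$ for fixed $u$. If also $t=o(n^{1/3})$, then*
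$$\Pr(Q_j>t)\sim\pi(t),\qquad\mathrm E(Q_j-t)_+^q\sim q!\,\sigma^q\pi(t)\quad(q=1,2).$$

*Proof.* Let $g(r)=\Phi^{-1}(1-\pi(r^2))$, where $\Phi$ is the standard normal cdf. By Ehrhard's inequality (1983), $g$ is concave. By Gaussian isoperimetry, its slope is at least $1/v_n$. Enclosing the ball in a half-space gives $g(r)\le r/v_n$, and Markov's inequality gives $g(2)\ge0$. For almost all $r>2$, therefore,
$$\frac{r-2}{v_n}\le g(r)\le\frac r{v_n},\qquad\frac1{v_n}\le g'(r)\le\frac{r}{(r-2)v_n}.$$
It follows that $-\pi'(t)/\pi(t)\to1/\sigma$ as $t,n\to\infty$. This proves the first two claims. It also bounds $\pi(t+u)/\pi(t)$ by $Ce^{2|u|/\sigma}$ for $u\le0$, and by $e^{-u/(2\sigma)}$ for $u\ge0$.

Next, we use Lindeberg's replacement method with relative errors. Fix $a>2/\sigma$. Let $f(y)=(1+e^{-ay})^{-1}$ and $F(v)=f(\|v\|^2-t)$. The first three derivatives of $f$ are bounded in absolute value by $C_af$. Suppose $r\ge1$, $\|v\|\le r$ and $\|y\|\le1/r$. Then $F(v+y)$ and $F(v)$ agree up to a factor $C_a$, and the remainder of the second-order Taylor expansion is at most $C_ar^3\|y\|^3F(v)$.

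Put $\delta_n=n^{-3}e^{-2t/\sigma}$ and $r^2=C_0(t+\log n)$, so that $r^3=o(\sqrt n)$. Let $v=\sum_{i'<i}\zeta'_{i'}+\sum_{i'>i}\zeta_{i'}$. For large $C_0$, inequality (4) and Gaussian concentration give $\Pr(\|v\|>r)\le\delta_n$.

For large $n$, we have $\|\zeta_i\|\le1/r$ and $\Pr(\|\zeta_i'\|>1/r)\le2e^{-cn/r^2}\le\delta_n^2$. When $\|v\|\le r$ and $\|\zeta_i'\|>1/r$, the remainder is at most $C_a(1+r\|\zeta_i'\|)^2$, which contributes $O(\delta_n)$ by Cauchy-Schwarz. The first two moments of $\zeta_i$ and $\zeta_i'$ agree, so
$$|\mathrm EF(v+\zeta_i)-\mathrm EF(v+\zeta_i')|\le C_a\big(r^3n^{-3/2}\,\mathrm EF(v+\zeta_i)+\delta_n\big).$$
We iterate over $i$ and use $n\delta_n=o(\pi(t))$ and dominated convergence. This gives
$$\frac{\mathrm Ef(Q_j-t)}{\pi(t)}=(1+o(1))\int f'(y)\frac{\pi(t+y)}{\pi(t)}\,dy+o(1)\to\int f'(y)e^{-y/\sigma}dy .$$
The limit tends to one as $a\to\infty$. For $\eta>0$,
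$$f(y-\eta)-2e^{-a\eta}f(y)\le1\{y>0\}\le f(y+\eta)/f(\eta).$$
Letting $n\to\infty$, then $a\to\infty$ and then $\eta\downarrow0$ proves $\Pr(Q_j>t)\sim\pi(t)$.

This holds along every sequence $t\to\infty$ with $t=o(n^{1/3})$, hence uniformly on $[t,C_1t]$ for fixed $C_1$. Integrating the tail gives the moments. The range beyond $C_1t$ is negligible for large $C_1$, because $\Pr(Q_j>y)\le2e^{-y/32}$ by (4). ∎

We now construct a primal-dual witness, cf. Wainwright (2009).

**Step 1: the candidate set.** Define $t_0$ by $p\,\pi(t_0)=k$. Since $k/p\to0$, we have $t_0\sim\sigma\log(p/k)\sim\sigma\log(p/n)$. For fixed $u$, Lemma 12 and Chebyshev's inequality give
$$\frac1k\#\{j:Q_j>t_0+u\}\to e^{-u/\sigma},\qquad\frac1k\sum_j(Q_j-t_0-u)_+\to\sigma e^{-u/\sigma}\tag{10}$$
in probability. Also, $\sum_j(Q_j-t_0)_+^2=O_P(k)$. Let $J=\{j:Q_j>t_0-1\}$. Then $|J|\le Ck$ with probability tending to one.

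Write $N_j=\hat T_j-\hat\tau_j\Gamma/(n-1)$ for the traceless part of $\hat T_j$, so that
$$M_{ij}=\langle N_i,N_j\rangle+\frac{\hat\tau_i\hat\tau_j}{n-1}.\tag{11}$$
By Lemmas 9 and 10, the vectors $nN_j/\sqrt m\in\mathbb R^{n^2}$ satisfy the conditions of Lemma 11 with $r=\lceil Ck\rceil$, because $L\sqrt k/n\le L^{3/2}/\sqrt n\to0$. Hence
$$\big\|(\langle N_i,N_j\rangle)_{i,j\in J}-m\,\mathrm{Id}\big\|_{\rm op}=o_P(1).\tag{12}$$

**Step 2: the restricted problem.** Let $x$ minimise $-x^TQ+\frac12x^TMx$ over non-negative vectors supported on $J$. This is (1) in the variable $x=n\beta$. Put $t=\tau^2\|x\|_1/n$.

From $x^TMx=x^TQ\le\|x\|_1\max_jQ_j$ and (2), we get $t=O_P(L)$. Lemma 9 then shows that, uniformly in $j\le p$,
$$\frac{\hat\tau_j\sum_i\hat\tau_ix_i}{n-1}=t+O_P\big(L^{3/2}/\sqrt n\big)=t+o_P(1).\tag{13}$$
By (11)–(13), the KKT conditions on $J$ read
$$mx_j=(Q_j-t-e_j)_+,\qquad\|e\|_2\le o_P(1)\big(\|x\|_2+\sqrt k\big).$$
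Let $d=(t_0-t)_+$. Since $(Q_j-t)_+\le(Q_j-t_0)_++d$, we obtain
$$\|x\|_2=O_P(\sqrt k)(1+d),\qquad\|e\|_2=o_P(\sqrt k)(1+d).$$
By the definition of $k$, we have $m\|x\|_1=(1+o(1))k\sigma t/t_0$. Summing the KKT conditions therefore gives
$$(1+o(1))\,\sigma\,\frac t{t_0}=\frac1k\sum_{j\in J}(Q_j-t)_++o_P(1)(1+d).\tag{14}$$

Fix $\eta>0$ and use (10).

- If $t\ge t_0+\eta$, the left side of (14) is at least $\sigma-o(1)$. The right side is at most $\sigma e^{-\eta/\sigma}+o_P(1)$.
- If $d\ge\eta$, the left side is at most $\sigma+o(1)$. The right side is at least $\sigma+d-o_P(1)(1+d)$.

Both cases have vanishing probability. Thus $t=t_0+o_P(1)$ and $\|e\|_2=o_P(\sqrt k)$.

Only $o_P(k)$ indices have $|e_j|>\eta$. By (10), at most $(C\eta+o_P(1))k$ indices have $|Q_j-t_0|\le2\eta$ when $\eta$ is small. Letting $\eta\downarrow0$, we see that the support of $x$ differs from $\{j:Q_j>t_0\}$ in $o_P(k)$ elements. The latter set has $(1+o_P(1))k$ elements.

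**Step 3: the remaining features.** The matrix $N=\sum_{j\in J}x_jN_j$ has trace zero and satisfies $N1=0$. By (12), $\|N\|=O_P(\sqrt k)$.

Condition on $J$ and on the features in $J$, which determine $N$. Each other feature then has its original law conditioned on $Q_j\le t_0-1$. For large $n$, this event has probability at least $1/2$. Lemma 10 and a union bound give
$$\max_{j\notin J}|\langle N_j,N\rangle|=O_P\big(L\sqrt k/n\big)=o_P(1).$$
Together with (11) and (13), this shows that $(Mx)_j=t_0+o_P(1)>Q_j$ for all $j\notin J$, with probability tending to one.

Hence $x/n$ solves (1). All solutions share the vector $M\hat\beta$, so the strict inequalities force each of them to be supported on $J$. By (11) and (12), $M_{JJ}$ is positive definite, and the solution is unique. The claims about $\hat S$ now follow from Step 2. ∎

### A.7 Proof of Proposition 8

On one block, the unbiased estimate equals $\langle\Pi K^{(i)},\Pi K^{(j)}\rangle/(B(B-3))$. Here $\Pi$ is the orthogonal projection onto the symmetric matrices with zero diagonal and zero row sums. This is the U-centring of Székely & Rizzo (2014).

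Let $\mathcal U$ be the space of block-diagonal matrices with such blocks. Its dimension is $d=n(B-3)/2$. Collecting and rescaling the projected blocks gives vectors $U_j\in\mathcal U$ with $M_{ij}=\langle U_i,U_j\rangle$. If $H$ uses the same blocks, then also $H_j=\langle U_j,U_Y\rangle$.

Let $A\in\mathcal U\setminus\{0\}$ and $j>s$. Then $\langle A,U_j\rangle$ is a positive multiple of the variable $\xi$ in Lemma 10. We have $\mathrm E\xi=0$, $\mathrm E\xi^2=2m\|A\|^2$ and $\mathrm E\xi^4\le C\|A\|^4$. Hölder's inequality yields
$$\Pr(\xi>0)\ge\frac{(\mathrm E|\xi|)^2}{4\,\mathrm E\xi^2}\ge\frac{(\mathrm E\xi^2)^2}{4\,\mathrm E\xi^4}\ge cm^2=:\alpha .$$

Open half-spaces through the origin have VC-dimension $d$. By Blumer et al. (1989), $C\alpha^{-1}d\log(2/\alpha)$ independent points hit every such half-space of probability at least $\alpha$, except with probability $e^{-d}$. On this event, the cone generated by $U_{s+1},\dots,U_p$ has trivial polar. Being finitely generated, it equals $\mathcal U$.

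In particular, the cone contains $-U_p$. This gives a non-zero $\beta\ge0$, supported on the noise features, with $\beta^TM\beta=0$ and $\beta^TM^0\beta=m\|\beta\|_2^2>0$.

For the second statement, the objective equals $\frac12\|U_Y-\sum_j\beta_jU_j\|^2$ up to a constant. Whatever $\beta_1,\dots,\beta_s$ are, non-negative noise coefficients can make this norm vanish. ∎
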